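# CHAIN GRAPHS AND THE COST OF A DIRECTED REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson showed that some chain graphs are not Markov equivalent to any directed graph, even if feedback, latent variables and selection variables are permitted. This paper asks how large the discrepancy can be. A directed graph is called *safe* for a chain graph if it entails only independences that the chain graph entails. It is measured by the number of pairs of observed variables that it leaves inseparable.

Under the Lauritzen–Wermuth–Frydenberg Markov property, every chain graph with $m$ edges has a safe directed graph with at most $30m^{5/4}$ inseparable pairs, and some chain graphs require $\Omega((m/\log m)^{5/4})$. The construction uses feedback alone, while the lower bound allows all three mechanisms. Without feedback the worst case has order $m^2$. Under the Andersson–Madigan–Perlman property it has order $m^2$ even with all three mechanisms, and even for trees. Exact orders of growth are also found for forests, planar graphs and graphs of bounded degree.

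## 1. Introduction

An undirected edge in a chain graph may be read under the Markov property of Lauritzen and Wermuth [11] and Frydenberg [6] (LWF), or under that of Andersson, Madigan and Perlman [1] (AMP). Richardson [21] compared both with three symmetric mechanisms that a directed graph can describe: confounding, selection and feedback. He attached to each model the graph of its *inseparable* pairs, those which no conditioning set renders independent. In terms of this graph he defined two properties, 'between separated' and 'co-connection determined', which all directed graphs possess. LWF chain graphs can violate both, and AMP chain graphs only the first. He concluded that an undirected edge is not a safer hypothesis than a directed one.

Suppose, then, that the true independence structure is that of a sparse chain graph, and that a directed hypothesis is wanted which is safe, in that it asserts no false independence. Some true independences may have to be given up. *How many pairs of variables must become inseparable, and which of the three mechanisms keeps this number down?* Richardson's properties do not settle the matter. Both hold automatically when the graph of inseparable pairs is 2-connected, and any graph on $n\ge3$ vertices can be made 2-connected by adding at most $n$ edges.

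Later comparisons have mostly concerned exact representation (Richardson and Spirtes [22, §9.4]; Sadeghi [23]; Meek and Sadeghi [15]). Chain graphs have also been accounted for by further devices: stochastic equilibria (Lauritzen and Richardson [10]), deterministic variables (Peña [18]) and switching between regimes (Peña [19]). The number of adjacencies in a safe graph is the quantity minimized by the learning methods of Raskutti and Uhler [20] and Bernstein *et al.* [3], whose guarantees assume a directed truth.

The nearest quantitative work appears to be the theory of fill-in. This describes the conversion of an undirected graph into an acyclic directed graph (DAG), and shows that a sparse graph may need quadratically many new edges (Lipton, Rose and Tarjan [12]). Those lower bounds disappear once selection is allowed, since selection represents every undirected graph exactly.

It is shown here that the worst-case exponent is $5/4$ under the LWF property, that feedback is needed to attain it, and that under the AMP property the exponent is $2$. Section 2 gives the definitions. Section 3 enlarges Richardson's two examples into two families of chain graphs. The general results are in Section 4, and Sections 5 and 6 consider their interpretation and limits. The longer proofs are collected in Section 7.

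## 2. Graphs and Markov Properties

All graphs are finite. Bold letters denote sets of vertices, and $G(\mathbf W)$ is the subgraph of $G$ induced by $\mathbf W$. Undirected edges are called *lines* and directed edges *arrows*. The set $\mathrm{An}(\mathbf W)$ consists of the vertices from which $\mathbf W$ can be reached by following arrows. The set $\mathrm{Ant}(\mathbf W)$ is defined in the same way, except that lines may also be used. Both sets include $\mathbf W$.

### 2.1. CHAIN GRAPHS

A *chain graph* $CG$ has lines and arrows, at most one edge between any two vertices, and no partially directed cycle. Its *chain components* are the connected components formed by its lines. Write $\mathrm{pa}(V)$ for the parents of $V$ in $CG$, and $\mathrm{pa}(\mathbf T)=\bigcup_{V\in\mathbf T}\mathrm{pa}(V)$.

For $R\in\{LWF,AMP\}$, the relation $CG\models_R\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ holds if $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$ in an undirected *test graph*. With $\mathbf W=\mathbf X\cup\mathbf Y\cup\mathbf Z$, this graph is formed as follows.

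**LWF.** In $CG(\mathrm{Ant}(\mathbf W))$, join any two vertices with children in a common chain component. Then drop all orientations.

**AMP.** Keep the arrows within $\mathrm{An}(\mathbf W)$, and the vertices and lines of the chain components meeting $\mathrm{An}(\mathbf W)$. Join $X$ and $Y$ whenever $X\to A\leftarrow Y$, $X\to A-Y$ or $X\to A-B\leftarrow Y$ occurs in this graph. Then drop all orientations.

### 2.2. DIRECTED GRAPHS WITH LATENT AND SELECTION VARIABLES

Let $D=DG(\mathbf O,\mathbf S,\mathbf L)$ be a directed graph, possibly cyclic, whose vertices are divided into observed, selection and latent variables. For disjoint subsets of $\mathbf O$, write $D\models_{DS}\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ if $\mathbf X$ and $\mathbf Y$ are d-separated by $\mathbf Z\cup\mathbf S$.

The *family* $\mathrm{fa}(V)$ consists of $V$ and its parents in $D$. If $\mathbf W=\mathrm{An}(\mathbf W)$, the *moral graph over* $\mathbf W$ joins two vertices when both lie in $\mathrm{fa}(V)$ for some $V\in\mathbf W$. The d-separation above holds if and only if $\mathbf Z\cup\mathbf S$ separates $\mathbf X$ from $\mathbf Y$ in the moral graph over $\mathrm{An}(\mathbf X\cup\mathbf Y\cup\mathbf Z\cup\mathbf S)$ (Lauritzen *et al.* [9]; for cyclic graphs, Spirtes [25] and Koster [8]). From now on $\mathrm{An}$ always refers to $D$.

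### 2.3. INSEPARABILITY

Distinct $X,Y\in\mathbf O$ are *inseparable* in $D$ if there is no $\mathbf Z$ such that $D\models_{DS}X\perp\!\!\!\perp Y\mid\mathbf Z$. Let $\|D\|$ be the number of inseparable pairs. This is the number of edges in Richardson's graph $[D]^{\mathrm{Ins}}_{DS}$, and hence the number of adjacencies in a partial ancestral graph for $D$ [21, §4]. In a DAG with $\mathbf S=\mathbf L=\emptyset$ it is the number of arrows. Put

$$\mathbf Z(X,Y)=\big(\mathbf O\cap\mathrm{An}(\{X,Y\}\cup\mathbf S)\big)\setminus\{X,Y\}.$$

The following is the familiar inducing path criterion, stated for moral graphs.

**Lemma 1** *The following are equivalent:*

(a) *$X$ and $Y$ are inseparable in $D$;*

(b) *$D\not\models_{DS}X\perp\!\!\!\perp Y\mid\mathbf Z(X,Y)$;*

(c) *in the moral graph over $\mathrm{An}(\{X,Y\}\cup\mathbf S)$, some path from $X$ to $Y$ has all its interior vertices in $\mathbf L$.*

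*Proof:* Clearly (a) implies (b). The graph used to test (b) is the one in (c), and all its non-latent vertices other than $X$ and $Y$ are conditioned on. So (b) implies (c). A path as in (c) is present in the moral graph over every larger ancestral set and is never blocked, which gives (a). □

### 2.4. SAFE GRAPHS AND COST

The graph $D$ is *safe* for $CG$ under $R$ if $\mathbf O$ is the vertex set of $CG$ and

$$D\models_{DS}\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z\quad\Longrightarrow\quad CG\models_R\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z .$$

In the terminology of Pearl [17], $D$ is an independence map of the chain graph model.

**Cost and Acyclic Cost.** Let $\mathrm{cost}_R(CG)$ be the least value of $\|D\|$ over safe graphs $D$, and let $\mathrm{acost}_R(CG)$ be the least value over safe acyclic graphs. In both cases any number of latent and selection variables is allowed.

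Counting arrows instead would be uninformative. A single latent parent of all the observed variables gives a safe graph with few arrows, but it entails no independences.

Vertices adjacent in $CG$ are inseparable in every safe graph. Also, a DAG which is complete on the non-isolated vertices of $CG$ is safe. Thus, if $CG$ has $n$ vertices and $m$ edges,

$$m\le\mathrm{cost}_R(CG)\le\mathrm{acost}_R(CG)\le\min\left\{\tbinom n2,\tbinom{2m}2\right\}.\tag{1}$$

Lemma 1 immediately yields a way of finding further inseparable pairs.

**Corollary 1** *If $D$ is safe for $CG$ under $R$ and $CG\not\models_RX\perp\!\!\!\perp Y\mid\mathbf Z(X,Y)$, then $X$ and $Y$ are inseparable in $D$.*

## 3. Stars and Combs

Richardson's AMP example $CG_2$ consists of a vertex with one parent and two neighbours. Let $\mathrm{Star}_k$ be the chain graph with edges

$$A_i\to C\quad(1\le i\le k),\qquad C-B_j\quad(1\le j\le k).$$

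Under the LWF property it is Markov equivalent to the DAG with $C\to B_j$ in place of each line. The AMP property behaves quite differently.

**Lemma 2** $\mathrm{cost}_{AMP}(\mathrm{Star}_k)\ge\binom k2$.

*Proof:* Let $D$ be safe. Call $B_j$ *free* if $C\notin\mathrm{An}(\{B_j\}\cup\mathbf S)$, and let $b$ be the number of free vertices.

If $B_i$ and $B_j$ are free, then $\mathbf Z(B_i,B_j)$ omits $C$ and does not block $B_i-C-B_j$. If $B_j$ is not free, then $C\in\mathbf Z(A_i,B_j)$ for every $i$, so the test graph joins $A_i$ to $B_j$. By Corollary 1, $\|D\|\ge\binom b2+k(k-b)$. For $0\le b\le k$ this is least at $b=k$. □

Richardson's LWF example $CG_1$ is $A\to C-D\leftarrow B$. More generally, let $H$ be a connected undirected graph on $\mathbf C=\{C_1,\dots,C_N\}$, with $N\ge2$. Form $\mathrm{Comb}(H)$ by adding new vertices $\mathbf A=\{A_1,\dots,A_N\}$ and the arrows $A_i\to C_i$. Every LWF statement that involves a vertex of $\mathbf C$ has the same test graph $M$. It consists of $H$, the edges $A_i-C_i$, and a complete graph on $\mathbf A$.

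Given a graph $D$ which is safe for $\mathrm{Comb}(H)$ under the LWF property, call $A_i$ *exposed* if $\mathrm{An}(\{A_i\}\cup\mathbf S)$ meets $\mathbf C$.

**Lemma 3** *An exposed vertex is inseparable in $D$ from every other vertex of $\mathbf A$. In particular, if $\mathrm{An}(\mathbf S)$ meets $\mathbf C$ then $\|D\|\ge\binom N2$.*

*Proof:* If $A_i$ is exposed then $\mathbf Z(A_i,A_j)$ meets $\mathbf C$. The test graph is therefore $M$, in which $A_i$ and $A_j$ are adjacent. Apply Corollary 1. □

So it is expensive to explain the lines of a comb by selection. Feedback can do much better.

**Example.** Suppose that $H$ has maximum degree $\Delta$. Replace each line of $\mathrm{Comb}(H)$ by two opposite arrows, and make every $A_i$ a parent of $C_1$. Ancestral sets in the resulting graph $D$ coincide with anterior sets in the comb. The vertices of $\mathbf A$ are marginally independent in both graphs, and the full moral graph of $D$ contains $M$. Hence $D$ is safe. Every inseparable pair lies in a family and meets $\mathbf C$, so $\|D\|=O(\Delta^2N)$.

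Direct replacement of this kind is wasteful at vertices of large degree. Section 4.3 gives a more economical use of feedback.

## 4. The Cost of a Chain Graph

### 4.1. THE AMP PROPERTY

**Theorem 1** (i) *Among chain graphs with at most $m$ edges, the largest values of $\mathrm{cost}_{AMP}$ and $\mathrm{acost}_{AMP}$ have order $m^2$. This order is attained by trees.*

(ii) *If $CG$ has $n$ vertices and maximum degree $\Delta$, then $\mathrm{acost}_{AMP}(CG)\le\Delta^3n$.*

*Proof:* Part (i) follows from Lemma 2 and (1). For (ii), let $UG$ join the vertices at distance at most three in $CG$, ignoring orientation. It has at most $\Delta^3n$ edges, and it contains every AMP test graph. Give each edge of $UG$ its own selection variable, whose parents are the two endpoints, and use no other arrows. The resulting acyclic graph entails exactly the separations of $UG$. It is therefore safe, and its inseparable pairs are the edges of $UG$. □

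### 4.2. THE LWF PROPERTY WITHOUT FEEDBACK

Fix an ordering of the vertices of a connected undirected graph $H$. The *branch* $\mathrm{Br}(V)$ is the vertex set of the component containing $V$ once all earlier vertices are deleted. The *depth* $\mathrm{dep}(U)$ is the number of vertices $V$ with $U\in\mathrm{Br}(V)$. These are the subtrees and depths of an elimination tree (Liu [14]). Let $\sigma(H)$ be the minimum, over all orderings, of

$$\sum_U\mathrm{dep}(U)=\sum_V|\mathrm{Br}(V)|.$$

**Theorem 2** (i) *Given an ordering of each chain component of $CG$, there is a DAG with $\mathbf S=\mathbf L=\emptyset$ which is safe under the LWF property and has at most $\sum_U(1+|\mathrm{pa}(U)|)\,\mathrm{dep}(U)$ arrows.*

(ii) $\ \tfrac12\sigma(H)\le\mathrm{acost}_{LWF}(\mathrm{Comb}(H))\le2\sigma(H)$.

*Proof:* Part (i) is the usual elimination construction, and is verified in Section 7. It gives the upper bound in (ii).

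For the lower bound, let $D$ be safe and acyclic. Order $\mathbf C$ so that ancestors in $D$ precede their descendants. Suppose that $A_i$ is not exposed and that $C_i\in\mathrm{Br}(C_j)$. Every vertex of $\mathbf Z(A_i,C_j)\cap\mathbf C$ is then a proper ancestor of $C_j$, and so lies outside $\mathrm{Br}(C_j)$. Thus $M$ has an unblocked path from $A_i$, through $C_i$ and $\mathrm{Br}(C_j)$, to $C_j$. By Corollary 1, $A_i$ is inseparable from at least $\mathrm{dep}(C_i)$ vertices.

If $A_i$ is exposed, it is inseparable from $C_i$ and from the other $N-1$ vertices of $\mathbf A$, and $N\ge\mathrm{dep}(C_i)$. Summing over $i$ counts each inseparable pair at most twice. □

For every comb, therefore, latent and selection variables together improve on an ordinary DAG by a factor of at most four.

### 4.3. THE LWF PROPERTY WITH FEEDBACK

Within a strongly connected directed graph, any two members of a family are inseparable, and there is only one family for each vertex. This suggests a covering problem. Say that sets $\mathbf Q_1,\dots,\mathbf Q_q$ *cover* a pair of vertices if some $\mathbf Q_i$ contains both.

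**Clique Completion Number.** For an undirected graph $H$, let $\kappa_q(H)$ be the least number of pairs covered by $q$ subsets of its vertices, possibly empty, which cover every edge of $H$.

A pair covered several times is counted once. The connection between directed graphs and covers with one clique per vertex is known from the theory of competition graphs (Dutton and Brigham [5]). There the cliques must lie in $H$, whereas here they may contain additional pairs.

**Theorem 3** (i) *Every chain graph $CG$ with $m$ edges has a safe graph $D$ under the LWF property, with $\mathbf S=\mathbf L=\emptyset$, such that*

$$\|D\|\le6m+\sum_{\mathbf T}\kappa_{\lfloor|\mathbf T|/2\rfloor}(CG(\mathbf T)).$$

*The sum is over the chain components with at least two vertices.*

(ii) *If $H$ is connected and has $N\ge2$ vertices, then $\mathrm{cost}_{LWF}(\mathrm{Comb}(H))\ge\kappa_{3N}(H)$.*

Part (ii) holds because latent variables, however numerous, supply no more cliques than there are observed variables. The next theorem solves the covering problem at every density, up to logarithmic factors.

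**Theorem 4** (i) *If $H$ is connected, with $N\ge2$ vertices and $h$ edges, then*

$$\kappa_{\lfloor N/2\rfloor}(H)\le24\min\{h^2/N,\ N\sqrt h\}.$$

(ii) *There is an absolute constant $c>0$ with the following property. Let $N\ge4$, $N\le h\le\binom N2$ and $\mu=h/\ln N$. If $H$ is chosen uniformly among the graphs with $N$ labelled vertices and $h$ edges, then with probability at least $1-e^{-2h}$,*

$$\kappa_{3N}(H)>c\min\{\mu^2/N,\ N\sqrt\mu\}.$$

Theorems 3 and 4 are proved in Section 7. The first bound in Theorem 4(i) comes from sharing the edges equally among the sets. The second comes from arranging that the sets cover the same unwanted pairs many times. The two bounds meet at $h=N^{4/3}$, which is the source of the exponent in the main result.

**Theorem 5** *Let $f(n,m)$ be the largest value of $\mathrm{cost}_{LWF}$ among chain graphs with at most $n$ vertices and at most $m$ edges, and put $\phi(n,x)=\min\{x^{5/4},\,n\sqrt x\}$. There are constants $c'>0$ and $m_0$ such that, whenever $m_0\le m\le\binom n2$,*

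$$c'\,\phi\Big(n,\frac m{\ln m}\Big)\ \le\ f(n,m)\ \le\ 30\,\phi(n,m).$$

*The upper bound also holds for $m<m_0$, and requires no latent or selection variables.*

*Proof:* Consider a chain component with $N\ge2$ vertices and $h$ lines. The geometric mean of $h^2/N$ and $N\sqrt h$ is $h^{5/4}$. So the component contributes at most $24\min\{h^{5/4},N\sqrt h\}$ to the sum in Theorem 3(i). Summing over components, $\sum h^{5/4}\le m^{5/4}$ and $\sum N\sqrt h\le n\sqrt m$. Since $m\le\phi(n,m)$, the upper bound follows.

For the lower bound put

$$h=\lfloor m/10\rfloor,\qquad\nu=h/\ln m,\qquad N=\min\{\lfloor n/2\rfloor,\lceil\nu^{3/4}\rceil\}.$$

When $m$ is large and $m\le\binom n2$, these satisfy $4\le N\le h\le\binom N2$. Choose a graph for which the inequality in Theorem 4(ii) holds. Add fewer than $N$ edges to obtain a connected graph $H$; this cannot decrease $\kappa_{3N}$. Then $\mathrm{Comb}(H)$ has $2N\le n$ vertices and at most $h+2N\le m$ edges. Since $\mu=h/\ln N\ge\nu$,

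$$\mu^2/N\ge\tfrac12\nu^{5/4},\qquad N\sqrt\mu\ge\min\{\tfrac13n\sqrt\nu,\ \nu^{5/4}\}.$$

Theorem 3(ii) now gives $\mathrm{cost}_{LWF}(\mathrm{Comb}(H))\ge\frac c3\phi(n,\nu)$, which has the required order. □

### 4.4. SPARSE CLASSES

**Corollary 2** *The largest costs have the following orders. The first three rows concern chain graphs with at most $n$ vertices whose skeleton (the graph with orientations dropped) is of the stated kind.*

| Skeleton | $\mathrm{cost}_{LWF}$ | $\mathrm{acost}_{LWF}$ | $\mathrm{cost}_{AMP}$ and $\mathrm{acost}_{AMP}$ |
|---|---|---|---|
| forest | $\Theta(n)$ | $\Theta(n\log n)$ | $\Theta(n^2)$ |
| planar | $\Theta(n)$ | $\Theta(n^{3/2})$ | $\Theta(n^2)$ |
| degree at most $\Delta$, for fixed $\Delta\ge4$ | $\Theta(n)$ | $\Theta(n^2)$ | $\Theta(n)$ |
| at most $m$ edges | $m^{5/4-o(1)}$ | $\Theta(m^2)$ | $\Theta(m^2)$ |

*Proof:* The linear lower bounds and quadratic upper bounds follow from (1). The rest of the last column is Theorem 1.

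In the first three rows every chain component has $h=O(N)$, and so $h^2/N=O(h)$. Theorems 3(i) and 4(i) then give $\mathrm{cost}_{LWF}=O(n)$. The remaining entry in that column is Theorem 5.

The entries for $\mathrm{acost}_{LWF}$ follow from Theorem 2 and the estimates of depth in Lemma 4 (Section 7). The lower bounds use combs over paths, square grids and cubic expanders. These combs are, respectively, trees, planar graphs and graphs of maximum degree four. □

## 5. Discussion

Richardson observed that AMP chain graphs, being co-connection determined, resemble directed graphs in a respect in which LWF chain graphs do not. The third row of the table agrees with this: when degrees are bounded and feedback is excluded, only the AMP property has linear cost. With unrestricted degrees and feedback the comparison is reversed. Every LWF chain graph then costs $O(m^{5/4})$, while an AMP tree can cost a constant fraction of all pairs.

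### 5.1. THE THREE MECHANISMS

Every LWF upper bound above is obtained without latent or selection variables, and every lower bound allows them. Of the three mechanisms, only feedback changes an LWF entry of the table.

The results also measure how well feedback can stand in for selection. An undirected graph with $m$ edges is represented exactly by selection, with $m$ inseparable pairs. By Theorem 5, feedback alone gives a safe graph with at most $30m^{5/4}$. This exponent cannot be improved without selection, even if latent variables are admitted. Indeed, the proof of Theorem 3(ii) applies equally to any graph with $\mathbf S=\emptyset$ that is safe for $H$ itself.

### 5.2. DATA GENERATING PROCESSES

Safety is a statement about Markov properties. If $D$ is safe for $CG$, then every distribution that is Markov for $CG$ satisfies the independences entailed by $D$. It is not claimed that every such distribution is generated by structural equations on $D$.

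As in [21], cyclic graphs have been read by d-separation, which is appropriate for linear feedback. For non-linear feedback the weaker criterion of $\sigma$-separation is often used. This coincides with d-separation in an acyclic graph on the same vertices (Spirtes [25]; Mooij and Claassen [16]). Under that reading the relevant quantity is $\mathrm{acost}$, and the advantage of feedback is lost.

## 6. Conclusion

The differences between chain graphs and directed graphs found by Richardson cannot in general be absorbed by a linear number of additional inseparable pairs. A chain graph with $m$ edges may force order $m^2$ such pairs under the AMP property. Under the LWF property it may force $m^{5/4-o(1)}$, and feedback always suffices to stay within $O(m^{5/4})$.

The LWF exponent is thus determined, but the exact order is not. The upper and lower bounds in terms of $m$ differ by a factor of order $(\log m)^{5/4}$. By Theorem 3, this gap arises in the estimates for the clique completion number.

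## 7. Proofs

**Theorem 2 (i)** *Elimination gives a safe DAG with at most $\sum_U(1+|\mathrm{pa}(U)|)\,\mathrm{dep}(U)$ arrows.*

*Proof:* List the chain components so that all arrows point forward, and list the vertices of each component in the given order. Let $\mathrm{Pre}(V)$ be the set of vertices before $V$. Let $\mathbf P(V)$ consist of the vertices outside $\mathrm{Br}(V)$ that are parents of a vertex of $\mathrm{Br}(V)$, or are joined to one by a line. By the definition of a branch, $\mathbf P(V)\subseteq\mathrm{Pre}(V)$. Let $D$ be the DAG in which $V$ has parent set $\mathbf P(V)$.

Suppose that $V$ lies in the component $\mathbf T$. Then $\mathrm{Ant}(\mathrm{Pre}(V)\cup\{V\})$ is the union of $\mathbf T$ and the earlier components. No vertex of $\mathbf T$ has a child in this set, so the test graph has no new edge at $\mathbf T$. Hence $\mathbf P(V)$ separates $\mathrm{Br}(V)$ from all remaining vertices. As $\mathrm{Br}(V)$ is disjoint from $\mathrm{Pre}(V)$,

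$$CG\models_{LWF}V\perp\!\!\!\perp\mathrm{Pre}(V)\setminus\mathbf P(V)\mid\mathbf P(V).$$

The LWF independences of a chain graph form a semi-graphoid (Studený and Bouckaert [26]). A semi-graphoid containing the displayed statement for every $V$ contains every d-separation of $D$ (Verma and Pearl [27]). So $D$ is safe.

If $X\in\mathbf P(V)\cap\mathbf T$ then $V\in\mathrm{Br}(X)$, so there are at most $\mathrm{dep}(V)$ such vertices $X$. Every other arrow $X\to V$ of $D$ arises from an arrow $X\to U$ of $CG$ with $U\in\mathrm{Br}(V)$. Each arrow $X\to U$ gives rise to at most $\mathrm{dep}(U)$ of these. □

The next lemma collects standard separator estimates, in the manner of nested dissection [12].

**Lemma 4** (i) *A tree on $N$ vertices has an ordering in which all depths are $O(\log N)$. A connected planar graph has one in which all depths are $O(\sqrt N)$.*

(ii) *For paths $\sigma=\Omega(N\log N)$, and for square grids $\sigma=\Omega(N^{3/2})$. For every large even $N$ there is a connected cubic graph with $\sigma=\Omega(N^2)$.*

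*Proof:* (i) A tree has a vertex whose deletion leaves components of size at most $N/2$. A planar graph has a set of at most $\sqrt{8N}$ vertices whose deletion leaves components of size at most $2N/3$ (Lipton and Tarjan [13]). List this separator first, and order each remaining component recursively. The maximum depth is at most the size of the separator plus the maximum depth within a remaining component. Both bounds follow.

(ii) In a path, deleting $V$ from $\mathrm{Br}(V)$ leaves at most two components. Thus at most $2^{j-1}$ vertices have depth $j$, and at least half of the vertices have depth exceeding $\log_2(N/2)$.

For the other cases, fix an ordering and let $\mathbf W=\{V:|\mathrm{Br}(V)|>N/2\}$. Then $\sum_V|\mathrm{Br}(V)|\ge|\mathbf W|N/2$. Each component of $H-\mathbf W$ lies in the branch of its earliest vertex, and so has at most $N/2$ vertices.

Deleting fewer than $r/2$ vertices from the $r\times r$ grid leaves an intact column and more than $r/2$ intact rows. These lie in a component of size greater than $N/2$. Hence $|\mathbf W|\ge r/2$.

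Finally, there are $\gamma\in(0,1]$ and, for every large even $N$, a cubic graph in which each set $\mathbf U$ of at most $N/2$ vertices has at least $\gamma|\mathbf U|$ neighbours outside $\mathbf U$ (Bollobás [4]). If $|\mathbf W|<N/4$, some union of components of $H-\mathbf W$ has between $N/4$ and $N/2$ vertices, and its outside neighbours all lie in $\mathbf W$. So in either case $|\mathbf W|\ge\gamma N/4$. □

**Theorem 3 (i)** *Covers of the chain components yield a safe graph that uses only feedback.*

*Proof:* Let $\mathbf T=\{V_1,\dots,V_t\}$ be a chain component with $\ell$ lines and $a$ incoming arrows. Put $V_0=V_t$.

If $t\ge2$, choose sets $\mathbf Q_1,\dots,\mathbf Q_{\lfloor t/2\rfloor}$ attaining $\kappa_{\lfloor t/2\rfloor}(CG(\mathbf T))$. Assign each line to one set covering it, and shrink each set to the endpoints of its assigned lines. Then $\sum_j|\mathbf Q_j|\le2\ell$. For $1\le i\le t$ define

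$$\mathbf P_i=\begin{cases}\mathrm{pa}(\mathbf T)&i=1,\\ \mathrm{pa}(V_{i-1})\cup\mathrm{pa}(V_i)&i\ge3\text{ odd},\\ \mathbf Q_{i/2}&i\text{ even}.\end{cases}$$

Note that $\sum_i|\mathbf P_i|\le2a+2\ell$. Doing this for every component, let $D$ be the directed graph with families

$$\mathrm{fa}(V_i)=\{V_{i-1},V_i\}\cup\mathbf P_i .$$

*Safety.* Each $\mathbf T$ is strongly connected in $D$, and the parents of its vertices that lie outside $\mathbf T$ are exactly $\mathrm{pa}(\mathbf T)$. Hence $\mathrm{An}(\mathbf W)$ in $D$ equals $\mathrm{Ant}(\mathbf W)$ in $CG$, for every $\mathbf W$. The families of even index cover the lines of $\mathbf T$. Those of odd index cover the arrows into $\mathbf T$, because every vertex of $\mathbf T$ is $V_{i-1}$ or $V_i$ for some odd $i$. The family of $V_1$ covers all pairs in $\mathrm{pa}(\mathbf T)$. So the moral graph over $\mathrm{An}(\mathbf W)$ contains the LWF test graph for $\mathbf W$, and $D$ is safe.

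*Counting.* Let $X$ and $Y$ be inseparable. By Lemma 1(c), both lie in $\mathrm{fa}(V)$ for some ancestor $V$ of one of them, say of $X$. Since $X$ is also an ancestor of $V$, the vertices $X$ and $V$ lie in the same chain component.

It is therefore enough to count, for each $\mathbf T$, the pairs which lie in some $\mathrm{fa}(V_i)$ and meet $\mathbf T$. Apart from the pairs covered by the $\mathbf Q_j$, these are of two kinds.

(a) The pairs $\{V_{i-1},V_i\}$. There are none if $t=1$, and otherwise at most $t\le2\ell$.

(b) Pairs with one member in $\{V_{i-1},V_i\}$ and the other in $\mathbf P_i$. There are at most $4a+4\ell$.

Together they number at most $6(a+\ell)$. Summing over components gives the bound. □

**Theorem 3 (ii)** *Every graph $D$ that is safe for $\mathrm{Comb}(H)$ under the LWF property has $\|D\|\ge\kappa_{3N}(H)$.*

*Proof:* If $\mathrm{An}(\mathbf S)$ meets $\mathbf C$, then Lemma 3 gives $\|D\|\ge\binom N2\ge\kappa_{3N}(H)$. Suppose that it does not. It suffices to find at most $3N$ subsets of $\mathbf C$ which cover every edge of $H$, and cover only inseparable pairs.

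*Edges between strongly connected components.* For $V\in\mathbf C$ let

$$\mathbf Q_V=\{V\}\cup\{U:\ U-V\text{ is in }H,\ V\notin\mathrm{An}(U)\}.$$

The vertex $V$ is inseparable from each of its neighbours. If $U,U'$ are distinct members of $\mathbf Q_V\setminus\{V\}$, then $V\notin\mathbf Z(U,U')$. The path $U-V-U'$ in $M$ is thus unblocked, and $U,U'$ are inseparable by Corollary 1. These $N$ sets cover every edge of $H$ whose endpoints lie in different strongly connected components of $D$.

*Edges within a strongly connected component.* Let $\mathbf K$ be a strongly connected component of $D$ that meets $\mathbf C$. It may contain latent variables, but it is disjoint from $\mathrm{An}(\mathbf S)$. Call $X,X'\in\mathrm{An}(\mathbf K\cup\mathbf S)$ *linked* if their families share a latent variable. For each class $\Lambda$ of the equivalence relation generated by linking, put

$$\mathbf Q_\Lambda=\mathbf K\cap\mathbf C\cap\bigcup_{X\in\Lambda}\mathrm{fa}(X).$$

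Let $U,V\in\mathbf K\cap\mathbf C$ be distinct, so that $\mathrm{An}(\{U,V\}\cup\mathbf S)=\mathrm{An}(\mathbf K\cup\mathbf S)$. On a path as in Lemma 1(c), each edge lies in a family, and the families of consecutive edges share a latent variable. Conversely, a chain of linked vertices whose first family contains $U$ and whose last contains $V$ yields such a path. So $U$ and $V$ are inseparable if and only if some $\mathbf Q_\Lambda$ contains both. In particular, these sets cover the edges of $H$ within $\mathbf K$.

*Claim: if $\mathbf Q_\Lambda\ne\emptyset$, then $\Lambda$ contains a vertex of $\mathbf K\cap\mathbf O$.* Take $X\in\Lambda$ and $U\in\mathbf K\cap\mathbf C\cap\mathrm{fa}(X)$. As $X$ is a descendant of $U$, it is not in $\mathrm{An}(\mathbf S)$. It is therefore an ancestor of $\mathbf K$, and so belongs to $\mathbf K$. Follow a directed path from $X$ to $U$ as far as its first non-latent vertex $Y$, which may be $X$ itself. Each step leaves a latent vertex, and hence joins two linked vertices. The path stays in $\mathbf K$, so $Y\in\Lambda\cap\mathbf K\cap\mathbf O$, as claimed.

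The classes are disjoint, so $\mathbf K$ contributes at most $|\mathbf K\cap\mathbf O|$ non-empty sets. All the components together contribute at most $|\mathbf O|=2N$. □

**Theorem 4 (i)** *For connected $H$, $\kappa_{\lfloor N/2\rfloor}(H)\le24\min\{h^2/N,N\sqrt h\}$.*

*Proof:* Let $q=\lfloor N/2\rfloor$, so that $N/3\le q\le h$ and $N\le2h$.

For the first bound, divide the edges into $q$ classes of size at most $\lceil h/q\rceil\le2h/q$, and take the set of endpoints of each class. These sets cover at most $q(4h/q)^2/2\le24h^2/N$ pairs.

For the second, let $r=\lceil N/(6\sqrt h)\rceil$, so that $1\le r\le q$. Partition the vertices in two ways:

- into $r$ *groups*, each of size at most $\lceil N/r\rceil$;
- into $\lfloor q/r\rfloor$ *blocks*, each of size at most $6r$.

The second partition exists because $\lfloor q/r\rfloor\ge q/(2r)\ge N/(6r)$. Let $\mathrm{ne}(\mathbf B)$ be the set of vertices adjacent to some vertex of $\mathbf B$. For each block $\mathbf B$ and group $\mathbf G$, take the set

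$$\mathbf B\cup(\mathrm{ne}(\mathbf B)\cap\mathbf G).$$

There are at most $q$ such sets. An edge $U-V$ is covered by the set formed from the block of $U$ and the group of $V$.

A covered pair lies within a group, or lies within a block, or joins a block $\mathbf B$ to $\mathrm{ne}(\mathbf B)$. Since $\sum_{\mathbf B}|\mathrm{ne}(\mathbf B)|\le2h$, the number of covered pairs is at most

$$\frac{N^2}{2r}+3rN+12rh\ \le\ \frac{N^2}{2r}+18rh\ \le\ 6N\sqrt h+18h\ \le\ 19N\sqrt h.$$

The last step uses $h\le N^2/2$. □

**Theorem 4 (ii)** *With probability at least $1-e^{-2h}$, a random graph has $\kappa_{3N}(H)>c\min\{\mu^2/N,N\sqrt\mu\}$.*

*Proof:* There are too many covers for a direct union bound. Instead, a short record is extracted from any cheap cover. The record determines a small set of pairs which contains most edges of $H$. This general strategy is that of Kleitman and Winston [7] and of the container method (Balogh, Morris and Samotij [2]; Saxton and Thomason [24]), although none of their theorems is needed.

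Put $\varepsilon=e^{-40}$, $c=\varepsilon^2$ and $k=c\min\{\mu^2/N,N\sqrt\mu\}$. Since $\kappa_{3N}(H)\ge h$, it may be assumed that $k\ge h$. Then $N\le k\le\mu^2/N$, and so $N\le\mu\le N^2$. Define

$$a=\frac\mu N,\qquad\theta=\frac k\mu,\qquad\lambda=\frac{3k}{\varepsilon N}.$$

The two terms in the definition of $k$ give, respectively,

$$6\theta\le a,\qquad k^2\le\varepsilon^4N^2\mu.\tag{2}$$

Suppose that $\mathbf Q_1,\dots,\mathbf Q_{3N}$ cover the edges of $H$, and that the graph $I$ of covered pairs has at most $k$ edges. For any graph $J$, let $J[V]$ consist of $V$ and its neighbours.

*Step 1: Vertices of large degree.* Let $\mathbf W=\{V:|I[V]|>\lambda\}$. Since $\sum_V|I[V]|\le N+2k\le3k$, it follows that $|\mathbf W|\le\varepsilon N$. Delete $\mathbf W$ from every $\mathbf Q_i$. Assign each edge of $H$ that avoids $\mathbf W$ to one index $i$ for which $\mathbf Q_i$ covers it.

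*Step 2: Approximating the cover.* Start with the empty graph $J$ on the $N$ vertices. While some $\mathbf Q_i$ contains more than $\theta|\mathbf Q_i|$ pairs which are not edges of $J$, *select* such an index $i$ and add all pairs in $\mathbf Q_i$ to $J$. At most $k$ edges are added in all, so

$$\sum_{i\text{ selected}}|\mathbf Q_i|\le k/\theta=\mu.$$

When the process stops, each $\mathbf Q_i$ contains at most $\theta|\mathbf Q_i|$ non-edges of $J$. Moreover, $|J[V]|\le\lambda$ for all $V$.

*Step 3: Exceptional vertices.* Call $i$ *large* if $|\mathbf Q_i|>a$. For large $i$, let

$$\mathbf E_i=\{X\in\mathbf Q_i:\ |\mathbf Q_i\setminus J[X]|>|\mathbf Q_i|/3\}.$$

Since $\sum_{X\in\mathbf Q_i}|\mathbf Q_i\setminus J[X]|\le2\theta|\mathbf Q_i|$, this set has at most $6\theta$ members. For the other indices let $\mathbf E_i=\mathbf Q_i$. By (2), $|\mathbf E_i|\le a$ for every $i$.

*Step 4: Pivots.* Let $i$ be large. Call an edge $X-U$ assigned to $i$ *mixed* if $X\in\mathbf E_i$ and $U\notin\mathbf E_i$. For such an edge, $U\in J[Y]$ for at least two thirds of the vertices $Y\in\mathbf Q_i$. By averaging, there is a vertex $Y_i\in\mathbf Q_i$ such that $U\in J[Y_i]$ for at least two thirds of the mixed edges assigned to $i$.

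*Step 5: A small set of pairs.* Let $\Gamma$ consist of the pairs of distinct vertices of the following four types.

(a) Pairs meeting $\mathbf W$. There are at most $\varepsilon N^2$.

(b) Pairs within some $\mathbf E_i$. These are edges of $I$, so there are at most $k\le\varepsilon^2N^2$.

(c) Pairs $\{X,U\}$ with $X\in\mathbf E_i$ and $U\in J[Y_i]$ for some large $i$. By (2), their number is at most
$$3N\cdot6\theta\cdot\lambda=\frac{54k^2}{\varepsilon\mu}\le54\varepsilon^3N^2.$$

(d) Pairs $\{U,V\}$ with $|J[U]\cap J[V]|\ge a/3$. The sum of $|J[U]\cap J[V]|$ over all pairs is $\sum_Y\binom{|J[Y]|}2\le N\lambda^2/2$. By (2), the number of pairs of this type is at most
$$\frac{3N\lambda^2}{2a}=\frac{27k^2}{2\varepsilon^2\mu}\le14\varepsilon^2N^2.$$

Hence $|\Gamma|\le4\varepsilon N^2\le16\varepsilon\binom N2$.

*Claim: $\Gamma$ contains at least $2h/3$ edges of $H$.* Edges meeting $\mathbf W$ have type (a). Consider the edges assigned to an index $i$. Those with both endpoints in $\mathbf E_i$ have type (b), which disposes of the case where $i$ is not large. If $i$ is large, at least two thirds of its mixed edges have type (c). If neither endpoint of $U-V$ is in $\mathbf E_i$, then $J[U]$ and $J[V]$ each contain at least two thirds of $\mathbf Q_i$. They therefore share at least $|\mathbf Q_i|/3>a/3$ vertices, and the edge has type (d). This proves the claim.

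*Step 6: Counting records.* The set $\Gamma$ is determined by $\mathbf W$ together with the three sets

$$\{(V,i):i\text{ selected},\ V\in\mathbf Q_i\},\qquad\{(V,i):V\in\mathbf E_i\},\qquad\{(Y_i,i):i\text{ large}\}.$$

Indeed, the first determines $J$, the second determines the $\mathbf E_i$, and the third determines the large indices and their pivots. Their sizes are at most $\mu$, $3Na=3\mu$ and $3N\le3\mu$, respectively. Each is a subset of a fixed set of size $3N^2$. Since $3N^2+1\le N^3$, the number of sets $\Gamma$ that can arise, over all $H$ and all covers, is at most

$$2^N(3N^2+1)^{7\mu}\le2^NN^{21\mu}=2^Ne^{21h}\le e^{22h}.$$

Now fix one such $\Gamma$, and draw the $h$ edges of $H$ in turn, without replacement. Any $j$ specified draws all fall in $\Gamma$ with probability at most $(16\varepsilon)^j$. So the probability that at least $2h/3$ draws fall in $\Gamma$ is at most

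$$2^h(16\varepsilon)^{2h/3}\le e^{-24h}.$$

A union bound over the possible sets $\Gamma$ shows that $\kappa_{3N}(H)\le k$ with probability at most $e^{-2h}$. □
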